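# THE COST OF DEGENERACY IN LINEAR MULTIPLE OBJECTIVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

Consider a rational linear multiple-objective program with $k$ criteria whose efficient extreme points have at most $\sigma$ basic variables equal to zero. A deterministic algorithm is given which lists all efficient extreme points and unbounded efficient edges in time $N^{O(1+\sqrt\sigma+\min(k,\sigma))}$, where $N$ is the input length plus the number of objects listed. For fixed $k$ the exponent is thus $O(1+\sqrt\sigma)$, whereas enumeration of bases can require an exponent linear in $\sigma$. Under the Exponential Time Hypothesis, the term $\min(k,\sigma)$ is necessary, so that the exponent is optimal up to a constant factor when $k\ge\sqrt\sigma$. Under the same hypothesis, a linear exponent is necessary with two criteria if unbounded edges are not counted as output. Optimality for $k<\sqrt\sigma$ is not settled.

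## 1. Introduction

The data of our problem are a rational $m\times n$ matrix $A$ of rank $m$, a rational $k\times n$ matrix $C$, and a rational vector $b$. The feasible set is[^1] $S=\{x: Ax=b,\ x\ge 0\}$. We call $x\in S$ *efficient* when no $x'\in S$ satisfies $Cx'\ge Cx$ and $Cx'\ne Cx$. An edge of $S$ is efficient when all its points are.

**Definition 1.1.** The *degree of degeneracy* of an extreme point $x$ is
$$\sigma(x)=m-|\operatorname{supp}x|,$$
the number of zero basic variables in any basis for $x$. We write $\sigma$ for the largest degree of an efficient extreme point, and put $\sigma=0$ if there is none.

Let $L$ be the binary length of the data, $v$ the number of efficient extreme points, and $z$ the number of unbounded efficient edges. Put $N=L+v+z$. In particular, $z=0$ if there is no unbounded efficient path, which is Case (v) in the classification of Evans and Steuer [10].

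Evans and Steuer enumerate efficient extreme points by moving from each one to its neighbors. In their conclusion they single out degeneracy as an obstacle, since a degenerate point can have more neighbors than nonbasic variables, and all of them have to be examined. Our subject is the cost of this obstacle as a function of $\sigma$ and $k$. The only property of efficient points that we need is the following.

**Lemma 1.2** ([10, Corollary 1.4]). *A point of $S$ is efficient if and only if it maximizes $p^{\mathrm T}Cx$ over $S$ for some $p>0$.*

Our first result is algorithmic. Time is measured in bit operations, and the algorithms stop without being given any bound on the size of the output.

**Theorem 1.3.** *The efficient extreme points and the unbounded efficient edges can be listed deterministically*

(i) *in time $N^{O(1+\sqrt\sigma+\min(k,\sigma))}$;*

(ii) *for any $k$, in time $(L+z')^{O(1+\sqrt\sigma)}$, where $z'$ is the number of edges of $S$, efficient or not, that meet an efficient extreme point.*

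**Corollary 1.4.** *Let a polytope in $\mathbf R^d$ be given by rational inequalities of total length $L$. If it has $v$ vertices, and at most $d+\sigma$ inequalities are tight at each, then the vertices can be listed in time $(L+v)^{O(1+\sqrt\sigma)}$.*

*Proof.* Express the polytope in its slack variables and apply (i) with the single criterion $C=0$. ∎

The second result shows when a linear exponent cannot be avoided. It assumes the Exponential Time Hypothesis (ETH), that 3-SAT on $t$ variables cannot be decided in time $O(2^{\varepsilon t})$ for some $\varepsilon>0$ [13]. Note that $\sigma\le m$.

**Theorem 1.5.** *Assume ETH. There is a constant $c>0$ such that, for every sufficiently large fixed $s$, no algorithm lists the efficient extreme points*

(i) *in time $O(N^{cs})$ for all programs with $S$ bounded, $m\le s$ and $k\le s$; or*

(ii) *in time $O((L+v)^{cs})$ for all programs with $m\le s$ and $k=2$.*

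Earlier simplex methods for the problem include [8, 19], and work on the neighbors of a degenerate point is surveyed in [12]. One may find these neighbors by trying all sets of at most $\sigma+1$ columns. One may also perturb $b$ and visit the resulting bases, as in reverse search [3]. Both devices have an exponent linear in $\sigma$, even when the output is small (see also [2]). For example, take the constraints
$$\sum_{j=1}^q u_{ij}=\sum_{j=1}^q u'_{ij}\quad(i=1,\dots,\sigma),\qquad \sum_{i,j}(u_{ij}+u'_{ij})\le1,\qquad u,u'\ge0 .$$
There are $1+\sigma q^2$ extreme points, but every small generic perturbation breaks the origin into $q^\sigma$ of them. We have found no published output-sensitive bound with an exponent sublinear in $\sigma$. The general problem of listing the vertices of a polytope is discussed in [14], and a recent method for certifying a given list is in [1].

For fixed $k$, the nondominated extreme points in criterion space can be listed in output-polynomial time [5]. That problem does not require all efficient extreme points of $S$. Khachiyan et al. [15] proved that listing the vertices of an unbounded polyhedron is NP-hard, and the consequence for two criteria is noted in [4]. Theorem 1.5(ii) determines the exponent of that problem in terms of the number of equations.

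Section 2 contains the main tool, a test which decides whether a list of edges at a degenerate point is complete. Section 3 proves Theorem 1.3, and Section 4 proves Theorem 1.5. Polynomial-time linear programming and the usual bounds on the size of basic solutions [18] are used throughout.

[^1]: Vector inequalities are componentwise, and $p>0$ means that every component is positive. The vector of ones is $e$, and $\operatorname{supp}x=\{j:x_j\ne0\}$.

## 2. Testing a list of edges for completeness

The edges at an extreme point of degree $r$ correspond to the extreme rays of a cone
$$K=\{u\in\mathbf R^n: Gu=0,\ u\ge0\},\qquad \operatorname{rank}G=r. \tag{2.1}$$
An *extreme vector* of $K$ is a vertex of the polytope $\{u\in K:e^{\mathrm T}u=1\}$. Two extreme vectors are *adjacent* if the cone they generate is a two-dimensional face of $K$.

Recall that a nonzero $u\in K$ spans an extreme ray if and only if every solution of $Gx=0$ supported in $\operatorname{supp}u$ is a multiple of $u$. The columns indexed by $\operatorname{supp}u$ then have rank $|\operatorname{supp}u|-1$.

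Passing recursively to the cone at a known vertex is a familiar device, known as adjacency decomposition [6]. What we add is a rule for using it. If some known extreme vector has small support, one recursive call is enough. If all have large support, we make a call for each of them, but every such call removes many equations. Short and long terms play a loosely similar role in the dualization algorithm of Fredman and Khachiyan [11].

Fix an extreme vector $u$ with support $U$. For $x\in\mathbf R^n$, let $\bar x$ be $x$ with the components in $U$ deleted, and let $\bar K=\{\bar x:x\in K\}$. Observe that
$$Gx=0 \text{ and } \bar x=0 \iff x \text{ is a multiple of } u. \tag{2.2}$$

**Lemma 2.1.**

(i) *$\bar K=\{y:\bar Gy=0,\ y\ge0\}$, where $\ker\bar G$ is the projection of $\ker G$ and $\operatorname{rank}\bar G=r-|U|+1$.*

(ii) *Given an extreme vector $y$ of $\bar K$, one can compute in polynomial time an extreme vector $w$ of $K$ such that $\bar w$ is a positive multiple of $y$.*

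(iii) *If $w$ is adjacent to $u$, then $\bar w$ spans an extreme ray of $\bar K$. No other extreme vector of $K$ projects to a positive multiple of $\bar w$.*

*Proof.* (i) Let $P$ be a matrix whose kernel is the span of the columns of $G$ indexed by $U$. Let $\bar G$ be $P$ times the remaining columns. This span has dimension $|U|-1$, which gives the rank. Moreover, $\bar Gy=0$ exactly when $y=\bar x$ for some solution of $Gx=0$. If also $y\ge0$, adding a large multiple of $u$ makes $x$ nonnegative.

(ii) By (2.2), the set $\{x\in K:\bar x=y\}$ is a half-line with direction $u$. Let $x^0$ be its endpoint, and suppose $x^0=x^1+x^2$ with $x^1,x^2\in K$. Since $y$ is extreme, $\bar x^i=\alpha_iy$ with $\alpha_i\ge0$ and $\alpha_1+\alpha_2=1$. Hence $x^i=\alpha_ix^0+\beta_iu$ with $\beta_i\ge0$. Summing gives $\beta_1=\beta_2=0$. Thus $x^0$ spans an extreme ray, and we normalize it.

(iii) Let $F$ be the face generated by $u$ and $w$. Suppose $\bar w=\bar x^1+\bar x^2$ with $x^1,x^2\in K$. By (2.2), $x^1+x^2=w+\mu u$ for a real $\mu$, so $x^1+x^2+|\mu|u\in F$. As $F$ is a face, $x^1,x^2\in F$, and their projections are multiples of $\bar w$.

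In the same way, any $x\in K$ which projects to a positive multiple of $\bar w$ lies in $F$. The only extreme vectors in $F$ are $u$ and $w$, and $\bar u=0$. ∎

The next lemma recovers $K$ from $\bar K$. When $|U|=2$ it is essentially a step of the double description method [16].

**Lemma 2.2.** *Let $V$ be a set of extreme vectors of $K$ whose projections generate $\bar K$, and let $w\ne u$ be any extreme vector of $K$. Then there are $w^1,\dots,w^h\in V$ with $h\le|U|$, and a set $J$ of at most $|U|$ indices, such that*
$$\{x\in\operatorname{span}(u,w^1,\dots,w^h): x_j=0\text{ for } j\in J\} \tag{2.3}$$
*is the line through $w$.*

*Proof.* Let $W=\operatorname{supp}w$, and let $D$ be the space of solutions of $Gx=0$ supported in $W\cup U$. The members of $D$ which vanish on $U\setminus W$ are multiples of $w$, so $\dim D\le|U|+1$. Since $u\in D$, the projection of $D$ has dimension at most $|U|$.

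Write $\bar w$ as a positive combination of projections of members of $V$. All these vectors are nonnegative, so each member used is supported in $W\cup U$ and lies in $D$. Hence $\bar w$ is in the linear span of the projections of at most $|U|$ of them, say $w^1,\dots,w^h$. By (2.2), $w$ belongs to $Z=\operatorname{span}(u,w^1,\dots,w^h)$.

The equations $x_j=0$, $j\notin W$, cut $Z$ down to the line through $w$. Some $\dim Z-1\le|U|$ of these equations suffice. ∎

We can now state the test. Its input is a matrix $G$ and a set $V$ of extreme vectors of $K$. It either returns an extreme vector outside $V$ or reports that $V$ is complete. The integer
$$a=\max(1,\lceil\sqrt r\,\rceil)$$
is computed from the original matrix and is the same in all recursive calls.

To *descend through* $u\in V$ means the following. Form $\bar K$, and let $\bar V$ consist of those extreme vectors of $\bar K$ which are positive multiples of projections of members of $V$. Apply the test to $(\bar G,\bar V)$. If it returns a vector, lift that vector by Lemma 2.1(ii) and return the result.

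*Step 0.* If $V$ is empty, solve a linear program. Return an extreme vector if $K\ne\{0\}$, and report completeness otherwise.

*Step 1.* If every $u\in V$ has more than $a$ nonzero components, descend through each $u\in V$. If no descent returns a vector, report completeness.

*Step 2.* Otherwise choose one $u\in V$ with at most $a$ nonzero components and descend through it. If no vector is returned, examine every space (2.3) with $w^1,\dots,w^h\in V$, $h\le a$ and $|J|\le a$. If one of them is a line containing an extreme vector outside $V$, return that vector. If none is, report completeness.

**Lemma 2.3.** *The test is correct. If $G$ has binary length $L$, the test takes time $(L+|V|)^{3a+O(1)}$.*

*Proof.* We prove correctness by induction on the number of columns, which every descent reduces. A vector $w$ returned through a descent is not in $V$, for otherwise the vector from which it was lifted would have been in $\bar V$. So every vector returned is new.

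Suppose now that $V$ is incomplete. Step 0 is then clearly correct.

In Step 1, the graph of the polytope $\{u\in K:e^{\mathrm T}u=1\}$ is connected, so some missing $w$ is adjacent to some $u\in V$. By Lemma 2.1(iii), the list $\bar V$ for this $u$ is incomplete. By induction, that descent returns a vector.

In Step 2, either the descent returns a vector or, by induction, $\bar V$ generates $\bar K$. In the latter case Lemma 2.2 shows that every missing extreme vector lies on one of the lines examined.

For the time bound, consider the tree of recursive calls. Its depth is at most $n$. A call which executes Step 2 has one child. A call which executes Step 1 has at most $|V|$ children, and by Lemma 2.1(i) the rank of each child is smaller by at least $a$. The rank never increases, so any path from the root passes from a Step 1 call to one of its children at most $r/a\le a$ times. There are therefore at most $(n+1)(|V|+1)^a$ calls. Each examines at most $(|V|+1)^a(n+1)^a$ spaces.

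Finally, the kernel of the matrix in any call is a coordinate projection of the kernel of the original $G$. That matrix can thus be computed directly from $G$ by Gaussian elimination. Its length, and the lengths of its extreme vectors, are bounded by a fixed polynomial in $L$. ∎

**Corollary 2.4.** *If the cone (2.1) has $\nu$ extreme vectors, they can be listed in time $(L+\nu)^{3\sqrt r+O(1)}$.*

*Proof.* Start from $V=\emptyset$ and apply the test $\nu+1$ times. ∎

## 3. Algorithm for listing efficient extreme points and edges

We first put the edges at an extreme point $x$ into the form (2.1). The feasible directions at $x$ are the vectors $d$ with $Ad=0$ and $d_j\ge0$ for $j\notin\operatorname{supp}x$. The columns of $A$ indexed by $\operatorname{supp}x$ are independent, so $d$ is a linear function of its restriction $u$ to the other indices. Eliminating those columns shows that $u$ ranges over a cone
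$$K_x=\{u: G_xu=0,\ u\ge0\},\qquad\operatorname{rank}G_x=\sigma(x).$$
The extreme vectors of $K_x$ correspond one-to-one to the edges of $S$ at $x$. Define $C_x$ by $C_xu=Cd$.

The point $x$ maximizes $p^{\mathrm T}Cx$ if and only if $p^{\mathrm T}C_xu\le0$ on $K_x$. By Farkas' lemma, this is equivalent to the existence of $y$ with $G_x^{\mathrm T}y\ge C_x^{\mathrm T}p$. Now apply Lemma 1.2 to a relative interior point of an edge. The edge with extreme vector $u$ is efficient exactly when the system
$$p\ge e,\qquad G_x^{\mathrm T}y\ge C_x^{\mathrm T}p,\qquad p^{\mathrm T}C_xu=0 \tag{3.1}$$
is consistent. The point $x$ is efficient exactly when the first two conditions are consistent.

These systems have length polynomial in $L$. We can therefore compute an integer $M$ of polynomial length such that each of them, if consistent, has a solution with $p\le Me$. Put
$$\Lambda=\{p: e\le p\le Me,\ \ p^{\mathrm T}C_xu\le0\text{ for all }u\in K_x\}.$$

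The following lemma uses outer approximation in the space of weights, an idea taken from [5, 9].

**Lemma 3.1.** *The efficient edges at an efficient extreme point $x$ can be listed in time $N^{k+3\sqrt{\sigma}+O(1)}$, and also in time $N^{\sigma+O(1)}$.*

*Proof.* For the second bound, try every support of size at most $\sigma+1$ in $K_x$. Test each extreme vector found by (3.1).

For the first bound, note that there are at most $v+z\le N$ efficient edges at $x$. Indeed, the bounded ones end at distinct efficient extreme points.

Compute a point $p^0\in\Lambda$ by linear programming. We maintain a set $\mathcal D$ of extreme vectors of efficient edges, initially empty, and the polytope
$$\Pi=\{p: e\le p\le Me,\ \ p^{\mathrm T}C_xu\le0\text{ for }u\in\mathcal D\}\supseteq\Lambda .$$
List the vertices of $\Pi$ by trying every choice of $k$ of its at most $3N$ inequalities. Test each vertex for membership in $\Lambda$.

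Suppose that a vertex $p$ is not in $\Lambda$. Let $p'$ be the last point of $\Lambda$ on the segment from $p^0$ to $p$. It is found by one linear program, using the description of $\Lambda$ with the variables $y$. The bounds $e\le p\le Me$ hold on the whole segment, and $K_x$ has finitely many extreme vectors. So some extreme vector $u$ satisfies
$$p'^{\mathrm T}C_xu=0,\qquad p^{\mathrm T}C_xu>0 .$$
One such vector is obtained as an optimal vertex of
$$\max\{p^{\mathrm T}C_xu:\ u\in K_x,\ e^{\mathrm T}u=1,\ p'^{\mathrm T}C_xu=0\},$$
because $p'\in\Lambda$ makes the feasible set a face of $\{u\in K_x:e^{\mathrm T}u=1\}$. Its edge is efficient by (3.1), and $u\notin\mathcal D$ because $p\in\Pi$. Add $u$ to $\mathcal D$ and repeat. After at most $N$ repetitions, $\Pi=\Lambda$. The members of $\mathcal D$ are extreme vectors of $K_x$, so all numbers that arise have length polynomial in $L$.

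For each vertex $p$ of $\Lambda$, now apply Corollary 2.4 to the cone
$$K_x(p)=\{u\in K_x:p^{\mathrm T}C_xu=0\}.$$
This is a face of $K_x$, and its equations have rank at most $\sigma+1$. Its extreme vectors all belong to efficient edges, so there are at most $N$ of them.

Conversely, let $u$ belong to an efficient edge. The function $p\mapsto p^{\mathrm T}C_xu$ has maximum value zero on $\Lambda$, and attains it at a vertex. So every efficient edge is found. There are at most $(3N)^k$ vertices to treat, and the bound follows. ∎

The next fact is classical (see, for example, [19]). We include its short proof because degeneracy and unboundedness are both allowed here.

**Lemma 3.2.** *Any two efficient extreme points are joined by a path of bounded efficient edges.*

*Proof.* Choose positive weights for which the two points are respectively optimal. For every $p$ on the segment between these weights, $p^{\mathrm T}Cx$ is bounded above on $S$ and has an optimal extreme point. Each extreme point is optimal on a closed subset of the segment, and these finitely many subsets cover it.

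The segment is connected. Hence there is a sequence of extreme points from the first point to the second in which consecutive members are optimal for a common $p>0$. Such members are joined by bounded edges of the optimal face for $p$. These edges are efficient by Lemma 1.2. ∎

*Proof of Theorem 1.3.* The algorithm has three phases.

*Phase 1.* Test whether $S$ is empty, and stop if it is.

*Phase 2.* Seek $p\ge e$ and $w$ with $A^{\mathrm T}w\ge C^{\mathrm T}p$. If none exist, Lemma 1.2 and duality show that there is no efficient point. Otherwise compute an extreme point maximizing $p^{\mathrm T}Cx$. It is efficient.

*Phase 3.* For each listed point $x$ not yet treated, list the efficient edges at $x$. Record the unbounded ones, and add the other endpoints of the bounded ones to the list if they are new.

By Lemma 3.2 every efficient extreme point is reached. Every unbounded efficient edge starts at one of them, and so is recorded.

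For (i), use at $x$ the first method of Lemma 3.1 if $k\le\sigma(x)$, and the second otherwise. The proof of that lemma gives its bounds with $\sigma(x)$ in place of $\sigma$. For (ii), list all extreme vectors of $K_x$ by Corollary 2.4, and test each by (3.1). In both cases Phase 3 treats $v$ points, and in (ii) we have $v\le z'+1$. ∎

## 4. Programs for which a linear exponent is necessary

We reduce from two standard problems, in which $h$ is a fixed integer.

- *$h$-clique:* given a graph with classes $V_1,\dots,V_h$, is there a clique with one node in each class?
- *$h$-sum:* given finite sets of integers $A_1,\dots,A_h$, are there $a_i\in A_i$ with $\sum_ia_i=0$?

Lower bounds of the following kind are due to Chen et al. [7] and to Pătraşcu and Williams [17]. We recall the argument in the form needed.

**Lemma 4.1.** *Assume ETH. There is $c_0>0$ such that, for every sufficiently large fixed $h$, neither problem can be solved in time $O(L_0^{c_0h})$, where $L_0$ is the input length.*

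*Proof.* By the sparsification lemma [13], there is $\delta>0$ such that 3-SAT with $t$ clauses cannot be decided in time $O(2^{\delta t})$. Divide the clauses into $h$ groups of size at most $\lceil t/h\rceil$. For each group, list the assignments to its variables which satisfy it. There are at most $8^{\lceil t/h\rceil}$ of them.

For $h$-clique, let the lists be the classes, and join two assignments from different lists if they agree on their common variables.

For $h$-sum, reserve one position in base 3 for each variable and each pair of groups $i<j$ containing it. In this position, an assignment from list $i$ has the value of the variable as its digit, and an assignment from list $j$ has the negative of its value. All its other digits are zero. A selection sums to zero exactly when its assignments agree.

In both cases $L_0=O(2^{7t/h})$, and the construction takes time $O(2^{8t/h})$. Take $c_0=\delta/7$ and $h\ge8/\delta$. ∎

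In each construction below, a short list of efficient extreme points is always present, and a further one exists exactly when the given instance has a solution. This pattern is that of Khachiyan et al. [15]; the constructions differ from theirs.

**Lemma 4.2.** *From an instance of $h$-clique with classes of size $q$, one can construct in polynomial time a program with $S$ bounded, $m=h$, $k=6h+1$ and $n=O(h^2q^2)$, having the following property. Its extreme points are unit vectors and points corresponding to selections of one node from each class. A selection is efficient if and only if it is a clique.*

*Proof.* Denote the nodes by $(i,j)$, with $1\le i\le h$ and $1\le j\le q$. Let $\Gamma$ consist of all nodes together with all nonadjacent pairs of nodes from different classes. Use nonnegative variables $x_{ij}$ and $y_g$ $(g\in\Gamma)$, with
$$\sum_jx_{ij}+\sum_{g\in\Gamma}y_g=1,\qquad i=1,\dots,h .$$
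If $0<\sum_gy_g<1$, the columns with positive variables are dependent. So the extreme points are the unit vectors $y_g=1$, and the selections, in which $y=0$ and one $x_{ij}$ equals 1 for each $i$.

Introduce real parameters $\alpha_i,\beta_i,\gamma_i$ and a positive parameter $\pi$, and put $\varphi_{ij}=\alpha_i+\beta_ij+\gamma_ij^2$. Assign costs to the variables as follows.

| Variable | Cost |
|---|---|
| $x_{ij}$ | $\varphi_{ij}$ |
| $y_g$, $g=(i,j)$ | $(h+1)\varphi_{ij}$ |
| $y_g$, $g=\{(i,j),(i',j')\}$ | $\varphi_{ij}+\varphi_{i'j'}-\pi$ |

The negative of the total cost is linear in the parameters. Take as criteria the coefficient of $\pi$, and the coefficient of each other parameter with both signs. Positive weightings of these $6h+1$ criteria give exactly the parameter values with $\pi>0$. By Lemma 1.2, a selection is efficient if and only if it has minimum cost for some such values.

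Suppose the selection $(j_1,\dots,j_h)$ has minimum cost $F=\sum_i\varphi_{ij_i}$. Comparison with the unit vectors gives $F\le(h+1)\varphi_{ij}$ for every node. Summing over the selected nodes gives $hF\le(h+1)F$. Hence $F\ge0$, and so every $\varphi_{ij}\ge0$. If two selected nodes were nonadjacent, the unit vector for that pair would cost at most $F-\pi<F$. Thus the selection is a clique.

Conversely, for a clique take $\varphi_{ij}=(j-j_i)^2$ and $\pi=1$. A nonadjacent pair contains an unselected node, so all costs are nonnegative. The clique has cost zero. ∎

The second construction uses pairs of nearly opposite columns in a plane. A pair can represent a short vector only with comparatively large coefficients, and this lets it act as a choice of one linear function from a list.

**Lemma 4.3.** *From an instance of $h$-sum one can construct in polynomial time a set $S$, with at most $3h+2$ equations and $n=1+3\sum_i|A_i|$ variables, one of which is called $\tau$, such that:*

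(i) *at most $n^3$ extreme points have $\tau=0$;*

(ii) *an extreme point with $\tau>0$ exists if and only if the instance has a solution.*

*Proof.* Let $H\ge1$ be an integer bounding the absolute values of the given numbers. Put $\kappa=4H^2$ and $\omega=40H$. For each given number $a$ define
$$g_a=(-2a,\ \kappa-a^2),\qquad f_a=\omega g_a+(1,0),\qquad f'_a=-\omega g_a,$$
$$\ell_a(s,t)=(\kappa-a^2)s+2at .$$
Then $\ell_a(f_a)=\kappa-a^2$ and $\ell_a(f'_a)=0$, and $f_a,f'_a$ are independent. Also
$$\ell_a(1,t)\ge H^2\quad\text{for } |t|\le H. \tag{4.1}$$

Use nonnegative variables $\tau$ and $\rho_{ia},x_{ia},x'_{ia}$ for $a\in A_i$. Let $K$ be the cone defined by
$$\sum_a\rho_{ia}=\tau,\qquad \sum_a(x_{ia}f_a+x'_{ia}f'_a)=\sum_a\rho_{ia}(1,a)\qquad(i=1,\dots,h), \tag{4.2}$$
$$\sum_{i,a}a\rho_{ia}=0 . \tag{4.3}$$
Define
$$\eta=\frac\tau2+\sum_{i,a}\big[(\kappa-a^2)x_{ia}-(\kappa+a^2)\rho_{ia}\big],$$
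and let $S$ be the part of $K$ on which $\eta=1$. The extreme points of $S$ correspond to the extreme rays of $K$ on which $\eta>0$.

Consider an extreme ray of $K$. Call $f_a$ *used in plane $i$* if $x_{ia}>0$, and similarly for $f'_a$. If the vectors used in some plane are dependent, the dependence solves (4.2) and (4.3) by itself. The ray then has $\tau=0$ and at most three nonzero components. If $\tau=0$, then all $\rho_{ia}=0$, so the vectors used in some plane are indeed dependent. This proves (i).

Now take an extreme ray with $\tau>0$, scaled so that $\tau=1$. The vectors used in each plane are independent. Put $t_i=\sum_aa\rho_{ia}$, so that $|t_i|\le H$ and the vectors used in plane $i$ combine to $(1,t_i)$. We claim that for some $b_i\in A_i$,
$$\sum_a(\kappa-a^2)x_{ia}\le\ell_{b_i}(1,t_i). \tag{4.4}$$

If the vectors used all belong to one pair $\{f_b,f'_b\}$, then applying $\ell_b$ to (4.2) gives (4.4) with equality for $b_i=b$.

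Otherwise exactly two vectors are used, from pairs $a\ne b$. We have
$$|\det(g_a,g_b)|=2|b-a|(\kappa+ab)\ge6H^2 .$$
So the determinant of the two vectors has absolute value at least $6H^2\omega^2-8H^2\omega\ge2H^2\omega^2$. Their entries have absolute value at most $5H^2\omega$. By Cramer's rule, each coefficient in the representation of $(1,t_i)$ is at most
$$\frac{(1+H)\,5H^2\omega}{2H^2\omega^2}\le\frac{5H}{\omega}=\frac18 .$$
The left side of (4.4) is then at most $2\kappa/8=H^2$. By (4.1), any $b_i\in A_i$ will do, and the claim is proved.

Since $\sum_a\rho_{ia}=1$, inequality (4.4) yields
$$\eta\le\frac12-\sum_{i,a}\rho_{ia}(a-b_i)^2 .$$
If $\eta>0$, then (4.3) and the integrality of the numbers give
$$\Big|\sum_ib_i\Big|\le\sum_{i,a}\rho_{ia}|a-b_i|\le\sum_{i,a}\rho_{ia}(a-b_i)^2<\frac12 .$$
Hence $\sum_ib_i=0$, and the instance has a solution.

Conversely, let $b_i\in A_i$ sum to zero. Set $\tau=1$. For each $i$, with $b=b_i$, set
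$$\rho_{ib}=1,\qquad x_{ib}=\frac{\kappa+b^2}{\kappa-b^2},\qquad x'_{ib}=x_{ib}-\frac{b}{\omega(\kappa-b^2)}>0,$$
and let all other variables be zero. Substitution gives (4.2), (4.3) and $\eta=\frac12$. A solution of (4.2) with this support is determined by $\tau$, because each pair $f_b,f'_b$ is independent. So this point spans an extreme ray of $K$, which proves (ii). ∎

*Proof of Theorem 1.5.* For (i), apply Lemma 4.2 with $h=\lfloor(s-1)/6\rfloor$, after padding the classes to equal size with isolated nodes.

For (ii), apply Lemma 4.3 with $h=\lfloor(s-2)/3\rfloor$, and delete any dependent equations. (If they are inconsistent, the instance has no solution.) Take the two criteria $\tau$ and $-\tau$, so that every feasible point is efficient.

Suppose the given instance has no solution. For fixed $h$, the quantity $N$ in (i), or $L+v$ in (ii), is then $O(L_0^3)$. An algorithm with the stated time bound therefore stops within $O(L_0^{3cs})$ steps.

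Run the algorithm for that many steps. Answer "yes" if it has not stopped, or if it has listed a selection in case (i) or a point with $\tau>0$ in case (ii). Answer "no" otherwise. By Lemmas 4.2 and 4.3 the answer is correct.

For large $s$ we have $s\le7h$. Thus, for any $c<c_0/21$ and all sufficiently large $s$, this procedure contradicts Lemma 4.1. ∎

## 5. Conclusion

The table summarizes the exponents obtained, for large $\sigma$. The lower bounds assume ETH and hold for large values of the parameters concerned.

| Objects counted as output | Criteria | Upper bound | Lower bound |
|---|---|---|---|
| Efficient extreme points and unbounded efficient edges | $k\ge\sqrt\sigma$ | $O(\min(k,\sigma))$ | $\Omega(\min(k,\sigma))$ |
| Efficient extreme points and unbounded efficient edges | $k<\sqrt\sigma$ | $O(\sqrt\sigma)$ | $\Omega(k)$ |
| All edges at efficient extreme points | any $k$ | $O(\sqrt\sigma)$ | none proved here |
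| Efficient extreme points only | $k\ge2$ | $O(\sigma)$ | $\Omega(\sigma)$ |

The first two lower bounds follow from Theorem 1.5(i) with $s=\min(k,\sigma)$. The upper bound in the last row comes from trying all supports of size at most $\sigma+1$ at each efficient extreme point and recording only the bounded edges.

Thus the neighbors of a degenerate point can be examined, as the method of Evans and Steuer requires, with an exponent of order $\sqrt\sigma$. For rational programs under ETH, a linear exponent returns if there are many criteria and only efficient objects are counted, or if unbounded edges are left out of the count.

We have not shown that $\sqrt\sigma$ is the correct exponent for a bounded feasible set and a fixed number of criteria. Our results do not exclude a running time $f(\sigma)N^{O(1)}$ in that case. The algorithm stores its lists, uses polynomial-time linear programming as a subroutine, and has not been tested numerically.
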